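\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Ph}{\widehat{\mathbb{P}}_n}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Sc}{\mathbf{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bDe}{\boldsymbol{\Delta}}
\newcommand{\bSi}{\boldsymbol{\Sigma}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HT}{\textup{HT}}
\newcommand{\Ha}{\textup{H\'ajek}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{center}
{\LARGE\bf A Short Proof of Asymptotic Normality in\\[2mm] Causal Inference for Circular Data}\\[4mm]
Claude. Autonomous unpublished manuscript
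\end{center}

\begin{abstract}
When the outcome of an observational study is an angle, a treatment can change both its mean direction and its concentration. Wu (2025) estimated these two effects by inverse probability weighting with a fitted logistic propensity score, and obtained normal limits for the Horvitz--Thompson and H\'ajek estimators. In this article, we derive those limits from one first-order expansion of the ratio between the modeled and true probabilities of the treatment received. The ratio gives the existence, rate and limit of the logistic fit, and its reciprocal gives the limit of every weighted mean. The only probabilistic limit tools are Chebyshev's inequality, Slutsky's lemma and the central limit theorem. The proof also bounds the remainder by $O_p(n^{-1})$, corrects the printed covariance entries, and covers a mean direction of zero, where errors have to be read modulo $2\pi$.
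\end{abstract}

\noindent\underline{\bf Keywords}: Asymptotic normality; circular statistics; estimated propensity score; inverse probability weighting; likelihood ratio.

\section{Introduction}

\textit{Circular data} arise whenever a measurement is a direction or a position within a cycle. Examples include the dihedral angles of proteins (Mardia et al., 2007) and the times of day at which traffic passes (Nagasaki et al., 2025). Their location and concentration are summarized by the direction and length of a mean vector. Wu (2025) introduced the corresponding causal contrasts, the average direction treatment effect (ADTE) and the average length treatment effect (ALTE), and estimated them by inverse probability weighting (IPW). The main result there, Theorem 3.2, is the joint asymptotic normality of the estimators. It rests on Theorem 3.1, which treats the propensity coefficients and the trigonometric moments. The proof applies the M-estimation theorem of Stefanski and Boos (2002) to two stacked systems and simplifies the resulting sandwich matrices block by block.

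The effect of estimating a propensity score is well understood: it removes from the influence function its projection on the score of the treatment model. The principle goes back at least to Pierce (1982) and was developed by Robins et al. (1992), Henmi and Eguchi (2004), Lunceford and Davidian (2004), Wooldridge (2007) and Lok (2022). Henmi et al. (2007) gave its form for importance sampling with an estimated sampler, and Su et al. (2023) proved a finite-sample version for logistic IPW with a scalar outcome. These are the closest precedents of Lemma \ref{key} below. The shortest route to Wu's theorem that we can assemble from the literature first establishes the asymptotics of the logistic fit, for instance by the convexity method of Hjort and Pollard (1993), and then makes a separate expansion of the weighted means.

In this article, one expansion serves both purposes. Let $q$ be the true probability of the treatment that a unit received, $q_h$ the same probability with the logistic coefficients shifted by $h$, and $\Sc$ the score. Then
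\[
(q_h/q)^{\pm1}=1\pm\Sc^\top h+O(|h|^2).
\]
The plus sign solves the likelihood equation, and the minus sign evaluates the IPW estimators, for both arms and both weighting schemes. Our contribution is this economy of proof. The projection formula belongs to the authors above. Localizing a concave likelihood in a small ball is also standard (Fahrmeir and Kaufmann, 1985; Chardon et al., 2024), as is measuring angles from their mean direction (Fisher, 1993; Pewsey, 2004).

Section \ref{sec2} defines the effects and lists the conditions. Section \ref{sec3} presents the estimators and the theorems, numbered as in Wu (2025), and compares the proofs. Section \ref{sec4} shows by an example that our two corrections are necessary, and Section \ref{sec5} concludes. All proofs are in the appendices.

\section{Circular Treatment Effects}\label{sec2}

\subsection{Mean Direction and Mean Length}

Let $\Theta^{(1)}$ and $\Theta^{(0)}$ be the angles that a unit would show under treatment and under control. For $a\in\{0,1\}$, write
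\[
\phi^{(a)}\triangleq E\exp(\ii\Theta^{(a)})=\alpha^{(a)}+\ii\beta^{(a)}=\rho^{(a)}\exp(\ii\mu^{(a)}),
\]
with $\rho^{(a)}\ge0$ and $\mu^{(a)}\in[0,2\pi)$. The mean directions are well defined under the following condition:
\begin{itemize}
\item[(C1)] $\rho^{(1)}>0$ and $\rho^{(0)}>0$.
\end{itemize}
The ADTE is $\tau\triangleq\mu^{(1)}-\mu^{(0)}$, the ALTE is $\xi\triangleq\rho^{(1)}-\rho^{(0)}$, and $\bDe\triangleq(\tau,\xi)^\top$. We identify $\mathbb{C}$ with $\mathbb{R}^2$, so that the pair $(\phi^{(1)},\phi^{(0)})$ is the vector $\bom\triangleq(\alpha^{(1)},\beta^{(1)},\alpha^{(0)},\beta^{(0)})^\top$.

\subsection{Counterfactual Framework}

We observe a treatment $A\in\{0,1\}$, covariates $\X=(1,X_1,\dots,X_p)^\top$ and an angle $\Theta$. The propensity score is $\pi(\X)\triangleq P(A=1\mid\X)$ (Rosenbaum and Rubin, 1983). We assume:
\begin{itemize}
\item[(C2)] \textit{Consistency}: $\Theta=\Theta^{(A)}$.
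\item[(C3)] \textit{Ignorability}: $A$ is independent of $(\Theta^{(1)},\Theta^{(0)})$ given $\X$.
\item[(C4)] The observations $(A_j,\X_j,\Theta_j)$, $j=1,\dots,n$, are independent copies of $(A,\X,\Theta)$.
\item[(C5)] $\X$ is bounded.
\item[(C6)] $\pi(\X)=\{1+\exp(-\X^\top\bet)\}^{-1}$ for some $\bet$, and $\cA\triangleq E[\pi(\X)\{1-\pi(\X)\}\X\X^\top]$ is nonsingular.
\end{itemize}
All six conditions hold in the setting of Wu (2025), which posits a random sample and the logistic model, and states its results in terms of $\cA^{-1}$. That article also requires the angles to have densities and $\alpha^{(a)}\ne0$. We need neither.

Let $q$ be $\pi(\X)$ if $A=1$ and $1-\pi(\X)$ if $A=0$. By (C5) and (C6), $q$ is bounded away from zero. Define the weights and the score by
\[
W^{(a)}\triangleq\frac{\mathbf{1}\{A=a\}}{q},\qquad \Sc\triangleq\{A-\pi(\X)\}\X .
\]
Conditioning on $\X$ gives $E\Sc=\mathbf{0}$ and $E(\Sc\Sc^\top)=\cA$. The next lemma is the usual identification formula, proved in Appendix \ref{appA}.

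\begin{lemma}\label{ipw}
Under (C2)--(C6), $E\{W^{(a)}g(\X,\Theta)\}=E\{g(\X,\Theta^{(a)})\}$ for every bounded measurable $g$ and $a\in\{0,1\}$.
\end{lemma}

\section{Methodology}\label{sec3}

\subsection{The Weighted Estimators}

For a function $F$ of $(A,\X,\Theta)$, let $\Pn F$ be its sample mean. Let $\widehat\bet$ be the logistic maximum likelihood estimator, and let $\widehat q$ be $q$ with $\widehat\bet$ in place of $\bet$. Replacing true weights by fitted ones amounts to replacing $\Pn$ by
\[
\Ph F\triangleq\Pn\{(q/\widehat q)F\}.
\]
The estimators of Horvitz and Thompson's (1952) type, abbreviated HT, and of H\'ajek's (1971) type are
\[
\widehat\phi^{(a)}\triangleq\Ph(W^{(a)}e^{\ii\Theta}),\qquad
\widetilde\phi^{(a)}\triangleq\frac{\Ph(W^{(a)}e^{\ii\Theta})}{\Ph W^{(a)}} .
\]
The unknown $q$ cancels in both. Substituting them for $\phi^{(a)}$ gives Wu's estimators $\widehat\bom,\widehat\bDe$ and $\widetilde\bom,\widetilde\bDe$. They may be given any value when they are undefined, an event whose probability will be seen to tend to zero.

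\subsection{Theoretical Results}

For a bounded vector-valued function $F$ of $(A,\X,\Theta)$, let
\[
F^\perp\triangleq F-EF-E(F\Sc^\top)\cA^{-1}\Sc
\]
be its residual after linear regression on $1$ and $\Sc$. It has mean zero and covariance
\[
V(F)\triangleq\Var(F)-E(F\Sc^\top)\cA^{-1}E(\Sc F^\top).
\]
The following lemma carries the analysis. It is proved from first principles in Appendix \ref{appB}.

\begin{lemma}\label{key}
Under (C4)--(C6), with probability tending to one, $\widehat\bet$ exists and is the only root of the likelihood equation. Moreover, for every bounded measurable $F$,
\[
\widehat\bet-\bet=\cA^{-1}\Pn\Sc+O_p(n^{-1}),\qquad
\Ph F-EF=\Pn F^\perp+O_p(n^{-1}).
\]
\end{lemma}

To state the theorems, put
\[
u^{(a)}_{\HT}\triangleq\begin{bmatrix}\cos\Theta^{(a)}\\ \sin\Theta^{(a)}\end{bmatrix},\qquad
y^{(a)}_{\HT}\triangleq\begin{bmatrix}\sin(\Theta^{(a)}-\mu^{(a)})/\rho^{(a)}\\ \cos(\Theta^{(a)}-\mu^{(a)})\end{bmatrix},
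\]
and let $u^{(a)}_{\Ha}$ and $y^{(a)}_{\Ha}$ be the same vectors minus their expectations. With either subscript, define
\[
U\triangleq\begin{bmatrix}W^{(1)}u^{(1)}\\ W^{(0)}u^{(0)}\end{bmatrix},\qquad
G\triangleq W^{(1)}y^{(1)}-W^{(0)}y^{(0)} .
\]
By (C2), these are bounded functions of the observed $(A,\X,\Theta)$.

\begin{theorem}\label{thm1}
Under (C2)--(C6), as $n\to\infty$,
\begin{itemize}
\item[(i)] $n^{1/2}(\widehat\bet-\bet)\dto\textup{N}(\mathbf{0}_{1+p},\cA^{-1})$;
\item[(ii)] $n^{1/2}(\widehat\bom-\bom)\dto\textup{N}(\mathbf{0}_4,V(U_{\HT}))$;
\item[(iii)] $n^{1/2}(\widetilde\bom-\bom)\dto\textup{N}(\mathbf{0}_4,V(U_{\Ha}))$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm2}
Assume (C1)--(C6), and reduce the error in estimating $\tau$ modulo $2\pi$ to $(-\pi,\pi]$. As $n\to\infty$,
\begin{itemize}
\item[(i)] $n^{1/2}(\widehat\bDe-\bDe)\dto\textup{N}(\mathbf{0}_2,\bSi_{\HT})$, where $\bSi_{\HT}=V(G_{\HT})$;
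\item[(ii)] $n^{1/2}(\widetilde\bDe-\bDe)\dto\textup{N}(\mathbf{0}_2,\bSi_{\Ha})$, where $\bSi_{\Ha}=V(G_{\Ha})$.
\end{itemize}
In each case the estimation error equals $\Pn G^\perp+O_p(n^{-1})$. If neither $\mu^{(1)}$ nor $\mu^{(0)}$ is zero, the same statements hold without the reduction.
\end{theorem}

The proofs are in Appendices \ref{appC} and \ref{appD}. Explicit entries follow from Lemma \ref{ipw}. Indeed, $W^{(1)}W^{(0)}=0$, and $(q,\Sc)$ equals $(\pi(\X),\{1-\pi(\X)\}\X)$ when $A=1$ and $(1-\pi(\X),-\pi(\X)\X)$ when $A=0$. Hence, for either scheme,
\begin{align}
E(U\Sc^\top)&=E\begin{bmatrix}\{1-\pi(\X)\}u^{(1)}\X^\top\\ -\pi(\X)u^{(0)}\X^\top\end{bmatrix},\label{B}\\
\Var(U)&=\operatorname{diag}\left(E\frac{u^{(1)}u^{(1)\top}}{\pi(\X)},\,E\frac{u^{(0)}u^{(0)\top}}{1-\pi(\X)}\right)-(EU)(EU)^\top,\label{C}\\
\bSi&=E\left\{\frac{y^{(1)}y^{(1)\top}}{\pi(\X)}+\frac{y^{(0)}y^{(0)\top}}{1-\pi(\X)}\right\}-(EG)(EG)^\top-K\cA^{-1}K^\top,
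\end{align}
where $K\triangleq E[\{1-\pi(\X)\}y^{(1)}\X^\top+\pi(\X)y^{(0)}\X^\top]$. For HT weights, $EU=\bom$ and $EG=(0,\xi)^\top$. For H\'ajek weights, both means vanish.

The left-hand sides of (\ref{B}) and (\ref{C}) are the matrices that Wu (2025) calls $\mathcal{B},\mathcal{C}$ for HT weights and $\mathfrak{B},\mathfrak{C}$ for H\'ajek weights. Appendix \ref{appD} shows that $\bSi$ also agrees with its definition there. The evaluated entries printed in Appendix B of that article need correction, chiefly because the minus sign in (\ref{B}) is missing. In addition, $\sin^2\Theta^{(1)}$ appears for $\cos^2\Theta^{(0)}$ in the $(3,3)$ entry of $\mathcal{C}$, and the centering constants in $\mathfrak{B}$ are placed inside the trigonometric functions.

\subsection{Comparison with Earlier Proofs}

The stacked approach (Wu, 2025; in general form, Lok, 2022) needs a consistency theorem, convergence of a derivative matrix at a random point, a block inversion, and an information identity that equates derivatives with covariances. The convexity method of Hjort and Pollard (1993) dispenses with the separate consistency theorem for $\widehat\bet$. It uses instead a quadratic expansion of the log-likelihood, a lemma that makes pointwise convergence of random convex functions uniform, and a lemma on the nearness of minimizers. The weighted means must then still be expanded.

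The proof below replaces these steps by the expansion (\ref{exp}) and the inequality (\ref{rate}). Uniformity in $h$ is automatic, because the quadratic remainder has a deterministic bound. No derivative has to be matched with a covariance, because $E(F\Sc^\top)$ is the coefficient that the expansion produces. The earlier methods cover many more models. The saving here uses the logistic link and bounded covariates, both of which Wu's theorem assumes.

\section{An Example}\label{sec4}

Let $\X=1$ and $\pi(\X)=1/2$, so that $\cA=1/4$. The fitted propensity score is the treated fraction, and $\widehat\phi^{(a)}=\widetilde\phi^{(a)}$ is the ordinary mean of $e^{\ii\Theta}$ in arm $a$. Let the potential outcomes be wrapped Cauchy with $\rho^{(1)}=\rho^{(0)}=1/2$, $\mu^{(1)}=1$ and $\mu^{(0)}=0$. All conditions of Wu (2025) hold.

Firstly, the two arm means are independent given the assignments, so the limiting covariance of $\widehat\alpha^{(1)}$ and $\widehat\alpha^{(0)}$ is zero. Formulas (\ref{B}) and (\ref{C}) agree, since they give
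\[
-\alpha^{(1)}\alpha^{(0)}-4(\alpha^{(1)}/2)(-\alpha^{(0)}/2)=0 .
\]
Without the minus sign in (\ref{B}), the value would be $-2\alpha^{(1)}\alpha^{(0)}\ne0$.

Secondly, $\widehat\phi^{(0)}\to1/2$ in probability, while $P(\widehat\beta^{(0)}<0)\to1/2$ by symmetry. An estimated direction taking values in $[0,2\pi)$ is therefore close to $2\pi$ with probability tending to $1/2$. As a real number, $\widehat\tau$ is not even consistent. Thus the reduction in Theorem \ref{thm2} cannot be omitted in general.

\section{Summary}\label{sec5}

In this article, we proved the limit theorems of Wu (2025) from the expansion of one likelihood ratio. The argument includes the existence of the logistic fit, treats the HT and H\'ajek estimators together, and allows any circular outcomes with nonzero mean length. It shows that, up to $O_p(n^{-1})$, estimating the ADTE and ALTE incurs the same error as estimating an ordinary IPW contrast of the bounded outcomes $y^{(1)}$ and $y^{(0)}$.

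\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Fahrmeir, L. and Kaufmann, H. (1985). Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models. \textit{Annals of Statistics}, 13, 342--368.

Fisher, N. I. (1993). \textit{Statistical Analysis of Circular Data}. Cambridge University Press.

H\'ajek, J. (1971). Comment on ``An essay on the logical foundations of survey sampling, part one''. In \textit{Foundations of Statistical Inference}, 236. Holt, Rinehart and Winston.

Henmi, M. and Eguchi, S. (2004). A paradox concerning nuisance parameters and projected estimating functions. \textit{Biometrika}, 91, 929--941.

Henmi, M., Yoshida, R. and Eguchi, S. (2007). Importance sampling via the estimated sampler. \textit{Biometrika}, 94, 985--991.

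Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. \textit{Journal of the American Statistical Association}, 47, 663--685.

Lok, J. J. (2022). How estimating nuisance parameters can reduce the variance (with consistent variance estimation). arXiv:2109.02690.

Lunceford, J. K. and Davidian, M. (2004). Stratification and weighting via the propensity score in estimation of causal treatment effects: a comparative study. \textit{Statistics in Medicine}, 23, 2937--2960.

Mardia, K. V., Taylor, C. C. and Subramaniam, G. K. (2007). Protein bioinformatics and mixtures of bivariate von Mises distributions for angular data. \textit{Biometrics}, 63, 505--512.

Nagasaki, K., Kato, S., Nakanishi, W. and Jones, M. C. (2025). Traffic count data analysis using mixtures of Kato--Jones distributions. \textit{Journal of the Royal Statistical Society, Series C}, 74, 352--372.

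Pewsey, A. (2004). The large-sample joint distribution of key circular statistics. \textit{Metrika}, 60, 25--32.

Pierce, D. A. (1982). The asymptotic effect of substituting estimators for parameters in certain types of statistics. \textit{Annals of Statistics}, 10, 475--478.

Robins, J. M., Mark, S. D. and Newey, W. K. (1992). Estimating exposure effects by modelling the expectation of exposure conditional on confounders. \textit{Biometrics}, 48, 479--495.

Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. \textit{Biometrika}, 70, 41--55.

Stefanski, L. A. and Boos, D. D. (2002). The calculus of M-estimation. \textit{The American Statistician}, 56, 29--38.

Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2023). When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102.

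Wooldridge, J. M. (2007). Inverse probability weighted estimation for general missing data problems. \textit{Journal of Econometrics}, 141, 1281--1301.

Wu, K.-H. (2025). Causal inference for circular data. arXiv:2507.19889.

\endgroup

\clearpage
\begin{center}{\Large\bf Supporting Information}\end{center}
\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma \ref{ipw}}\label{appA}

By (C2), $W^{(a)}g(\X,\Theta)=W^{(a)}g(\X,\Theta^{(a)})$. By (C3), $E(W^{(a)}\mid\X,\Theta^{(a)})=1$. Taking iterated expectations gives the claim. \hfill$\square$

\section{Proof of Lemma \ref{key}}\label{appB}

\textit{\underline{Part 1: The expansion.}}
Put $\Z\triangleq(2A-1)\X$ and $q_h\triangleq[1+\exp\{-\Z^\top(\bet+h)\}]^{-1}$. Then $q_0=q$ and $\Sc=(1-q)\Z$. Since $\Z$ is bounded, for $|h|\le1$ we have
\[
q/q_h=q+(1-q)e^{-\Z^\top h}=1-\Sc^\top h+O(|h|^2),
\]
with a nonrandom constant. This ratio is at least $e^{-|\Z|}$, so its reciprocal is $1+\Sc^\top h+O(|h|^2)$. Multiply by a bounded $F$ and average. Chebyshev's inequality gives $\Pn(F\Sc^\top)=E(F\Sc^\top)+O_p(n^{-1/2})$, and therefore
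\begin{equation}\label{exp}
\Pn\{(q_h/q)^{\pm1}F\}=\Pn F\pm E(F\Sc^\top)h+r_\pm(h),\qquad
|r_\pm(h)|\le M_n|h|(n^{-1/2}+|h|),
\end{equation}
for all $|h|\le1$. Here $M_n=O_p(1)$ depends on $F$ but not on $h$.

\medskip\noindent
\textit{\underline{Part 2: The plus sign.}}
The average log-likelihood at $\bet+h$ is $\ell(h)\triangleq\Pn\log q_h$. It is strictly concave when $\Z_1,\dots,\Z_n$ span $\mathbb{R}^{1+p}$. We work on this event, whose probability tends to one because $\Pn(\Sc\Sc^\top)\to\cA$ in probability. For $F=q\Z$ we have $E(F\Sc^\top)=E\{q(1-q)\Z\Z^\top\}=\cA$, so (\ref{exp}) gives
\begin{equation}\label{score}
\nabla\ell(h)=\Pn\Z-\Pn(q_h\Z)=\Pn\Sc-\cA h-r_+(h).
\end{equation}
Let $\widehat h$ maximize $\ell$ over the ball $|h|\le n^{-1/4}$. Shrinking $\widehat h$ toward zero cannot increase $\ell$, so $\widehat h^\top\nabla\ell(\widehat h)\ge0$. With $\lambda>0$ the least eigenvalue of $\cA$, (\ref{score}) yields
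\begin{equation}\label{rate}
(\lambda-2M_nn^{-1/4})\,|\widehat h|^2\le|\widehat h|\,|\Pn\Sc| .
\end{equation}
Since $\Pn\Sc=O_p(n^{-1/2})$, it follows that $\widehat h=O_p(n^{-1/2})$, and every remainder $r_\pm(\widehat h)$ is $O_p(n^{-1})$. With probability tending to one, $\widehat h$ is thus interior to the ball, and $\nabla\ell(\widehat h)=\mathbf{0}$. By strict concavity it is then the only stationary point and the global maximizer. Hence $\widehat\bet=\bet+\widehat h$, and (\ref{score}) becomes
\[
\widehat h=\cA^{-1}\Pn\Sc+O_p(n^{-1}).
\]

\noindent
\textit{\underline{Part 3: The minus sign.}}
For any bounded $F$, evaluating (\ref{exp}) at $\widehat h$ gives
\[
\Ph F=\Pn F-E(F\Sc^\top)\cA^{-1}\Pn\Sc+O_p(n^{-1})=EF+\Pn F^\perp+O_p(n^{-1}).
\]
This completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{thm1}}\label{appC}

Lemma \ref{ipw} gives $EU_{\HT}=\bom$, $EU_{\Ha}=\mathbf{0}$ and $EW^{(a)}=1$. By definition,
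\[
\widehat\bom=\Ph U_{\HT},\qquad
\widetilde\phi^{(a)}-\phi^{(a)}=\frac{\Ph\{W^{(a)}(e^{\ii\Theta}-\phi^{(a)})\}}{\Ph W^{(a)}} .
\]
The two numerators form the vector $\Ph U_{\Ha}$. By Lemma \ref{key}, they are $O_p(n^{-1/2})$ and the denominators are $1+O_p(n^{-1/2})$, so dropping the denominators costs $O_p(n^{-1})$. The same lemma now gives
\begin{equation}\label{lin}
\widehat\bom-\bom=\Pn U_{\HT}^\perp+O_p(n^{-1}),\qquad
\widetilde\bom-\bom=\Pn U_{\Ha}^\perp+O_p(n^{-1}).
\end{equation}
The bounded, centered vectors $\cA^{-1}\Sc$, $U_{\HT}^\perp$ and $U_{\Ha}^\perp$ have covariances $\cA^{-1}$, $V(U_{\HT})$ and $V(U_{\Ha})$. The central limit theorem and Slutsky's lemma give (i)--(iii). \hfill$\square$

\section{Proof of Theorem \ref{thm2}}\label{appD}

Fix an arm and suppress its superscript. For $z$ near $\phi=\rho e^{\ii\mu}\ne0$, write $z=e^{\ii\mu}(\rho+\delta)$ with $\delta=e^{-\ii\mu}(z-\phi)$. Then $|z|=|\rho+\delta|$, and $\arg z-\mu$ equals $\arctan\{\im\delta/(\rho+\re\delta)\}$ modulo $2\pi$. Hence, with the first coordinate read modulo $2\pi$,
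\[
\begin{bmatrix}\arg z-\mu\\ |z|-\rho\end{bmatrix}=T(z-\phi)+O(|z-\phi|^2),
\qquad
Tw\triangleq\begin{bmatrix}\im(e^{-\ii\mu}w)/\rho\\ \re(e^{-\ii\mu}w)\end{bmatrix}.
\]
The map $T^{(a)}$ is real-linear and sends $u^{(a)}$ to $y^{(a)}$ under either scheme. So the linear map $\mathbf{J}(z_1,z_0)\triangleq T^{(1)}z_1-T^{(0)}z_0$ sends $U$ to $G$ and $U^\perp$ to $G^\perp$. Taking $z=\widehat\phi^{(a)}$ or $z=\widetilde\phi^{(a)}$, subtracting the two arms and using (\ref{lin}), we obtain
\[
\widehat\bDe-\bDe=\Pn G_{\HT}^\perp+O_p(n^{-1}),\qquad
\widetilde\bDe-\bDe=\Pn G_{\Ha}^\perp+O_p(n^{-1}).
\]
The central limit theorem and Slutsky's lemma give (i) and (ii). The map $\mathbf{J}$ is the derivative of $\bom\mapsto\bDe$, so $V(G)=\mathbf{J}V(U)\mathbf{J}^\top$ is the matrix $\bSi$ as defined by Wu (2025).

Finally, suppose that neither mean direction is zero. The $[0,2\pi)$-valued argument is then continuous at both $\phi^{(a)}$, so the unreduced error tends to zero in probability. It therefore equals the reduced error with probability tending to one. \hfill$\square$

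\end{document}
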